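\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\alg{\mathcal{A}}
\def\B{\mathcal{B}}
\def\M{\mathcal{R}}
\def\D{\mathcal{D}}
\def\N{\mathcal{N}}
\def\Z{\mathcal{Z}}
\def\C{\mathbb{C}}
\def\GL{\operatorname{GL}}
\def\dist{\operatorname{dist}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defin}[prop]{Definition}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}

\title{Modal Decomposition via Non-orthonormal Eigenvectors in Hilbert $C^*$-Modules: An Exact Distance Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modal decomposition in a reproducing kernel Hilbert $C^*$-module (RKHM) assumes that a non-normal operator has a basis of eigenvectors. Over an infinite-dimensional $C^*$-algebra, this assumption can fail for an operator and for all its small perturbations. In this paper, we compute exactly how large a perturbation is needed. The results cover all unital simple purely infinite $C^*$-algebras and all unital simple exact $\Z$-stable $C^*$-algebras of real rank zero. We show that the distance from $T$ to the diagonalizable elements is the supremum over $z\in\C$ of the distance from $T-z$ to the identity component of the invertible group. If normal $C^*$-algebra-valued eigenvalues are allowed, the $K_1$-obstruction disappears, and over the finite algebras in this class every operator is approximately diagonalizable. For these algebras, the results extend Lin's finite spectrum theorem from normal elements to arbitrary ones, and give counterparts of the Apostol--Foia\c{s}--Voiculescu theorems. We also determine the closure of the nilpotents in the purely infinite case.
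\end{abstract}

\section{Introduction}

RKHMs are function spaces whose inner products take values in a $C^*$-algebra $\alg$. Hashimoto et al.~\cite{H20} developed orthonormal systems in RKHMs and used them to estimate Perron--Frobenius operators of interacting dynamical systems. The estimated operators are not normal. They therefore introduced eigenpairs $Kv=va$, with $a\in\alg$, whose eigenvectors need not be orthonormal. Their modal decomposition assumes that these eigenvectors form a basis.

For $\alg=\C^{m\times m}$, the case they treat, the assumption holds after an arbitrarily small perturbation. However, infinite-dimensional algebras are a main motivation for the framework~\cite{H24}, and there no such genericity argument is available. A proper isometry is far from every diagonalizable element. So is a unitary that is not connected to the identity, although it is its own $\alg$-valued eigenvalue. This raises two questions. What are all the obstructions to modal decomposition? What is gained by allowing $\alg$-valued eigenvalues?

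In this paper, we answer both questions by exact distance formulas (Theorems~\ref{thm:main} and~\ref{thm:modal}) for a large class of simple $C^*$-algebras of real rank zero. For scalar eigenvalues there are two obstructions: $T-z$ may be invertible on one side only, or invertible with nonzero class in $K_1(\alg)$. Allowing normal $\alg$-valued eigenvalues removes exactly the second one.

Earlier results of this kind in $C^*$-algebras concern normal operators. Kadison~\cite{Kad} diagonalized normal matrices over von Neumann algebras; see~\cite{FM,HR} for extensions. In real rank zero, Lin~\cite{Lin96} and Friis and R{\o}rdam~\cite{FR} characterized the normal elements that are limits of normal elements with finite spectrum. Kachkovskiy and Safarov~\cite{KS} gave estimates for almost normal elements. Skoufranis~\cite{Sk} found the normal limits of nilpotents in purely infinite algebras.

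For non-normal operators, the model is the theory of Apostol, Foia\c{s} and Voiculescu in $\B(H)$~\cite{AFV73,AFV74,V74}. It describes the closures of the algebraic and the nilpotent operators, and it includes distance formulas in terms of minimum moduli~\cite{Her}. A separate line of work asks for bounds on the eigenvector condition number of a perturbed matrix~\cite{DHS,BKMS}; we do not estimate condition numbers. To our knowledge, the formulas below are new even for Cuntz algebras and irrational rotation algebras.

Our proof borrows several ideas. Triangular models with normal corners come from~\cite{AFV73,AM}. Solving a problem up to a small corner and then absorbing that corner is a standard scheme in classification theory~\cite{Lin01}, as is patching tracial estimates with central elements~\cite{CETWW}. State-space realization comes from control theory. The main new step is an absorption argument for non-normal elements. It uses a few approximate eigenspaces of the operator as a feedback controller, which has arbitrarily large gain although it is a small perturbation.

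Section~\ref{sec:bg} fixes the class of algebras, and Section~\ref{sec:main} states the distance formulas. Section~\ref{sec:constr} describes the construction, and Section~\ref{sec:modal} applies it to modal decomposition. Section~\ref{sec:concl} concludes. The published results that we use are stated in Appendix~\ref{ap:facts}, and the proofs are in Appendix~\ref{ap:proof}.

\section{Backgrounds}\label{sec:bg}

In this section, we describe the coefficient algebras and the modules over them.

\subsection{Real rank zero and admissible $C^*$-algebras}

A unital $C^*$-algebra has \emph{real rank zero} if every self-adjoint element is a limit of self-adjoint elements with finite spectrum. It has \emph{stable rank one} if its invertible elements are dense. It has \emph{strict comparison} if it has a tracial state and the following holds for projections $p,q$ in its matrix algebras: if $\tau(p)<\tau(q)$ for all tracial states $\tau$, then $p$ is equivalent to a subprojection of $q$. It is \emph{$\Z$-stable} if it is isomorphic to its tensor product with the Jiang--Su algebra $\Z$.

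\begin{defin}[Admissible]
A unital, simple, infinite-dimensional $C^*$-algebra is \emph{admissible} if it satisfies one of the following conditions:
\begin{itemize}
\item[(I)] It is purely infinite.
\item[(F)] It has real rank zero, stable rank one and strict comparison, and it is $\Z$-stable or has finitely many extremal tracial states.
\end{itemize}
\end{defin}

Algebras satisfying (I) also have real rank zero~\cite{Zh}. Both conditions pass to matrix algebras and nonzero corners. By~\cite{Ror}, every unital simple exact $\Z$-stable algebra of real rank zero is admissible. Examples of admissible algebras include Cuntz algebras, the Calkin algebra, UHF algebras, Bunce--Deddens algebras and irrational rotation algebras. Neither separability nor nuclearity is assumed.

\subsection{Orthonormal systems in Hilbert $C^*$-modules}

As in~\cite{H20}, a vector $q$ in a Hilbert $\alg$-module is \emph{normalized} if $\langle q,q\rangle$ is a nonzero projection. A finite \emph{orthonormal basis} of a module $\mathcal W$ is a generating set $q_1,\ldots,q_n$ of mutually orthogonal normalized vectors. Put $p_i=\langle q_i,q_i\rangle$ and $p=\operatorname{diag}\{p_1,\ldots,p_n\}$. Then $\mathcal W\cong p\alg^n$, and the $\alg$-linear maps on $\mathcal W$ form the $C^*$-algebra $\mathcal L(\mathcal W)=pM_n(\alg)p$. It is admissible if $\alg$ is.

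\begin{remark}\label{rem:gs}
The thresholded normalization of~\cite{H20} works over any algebra of real rank zero. Given a vector $w$, apply (A1) of Appendix~\ref{ap:facts} to $y=\langle w,w\rangle$ and $\gamma=\epsilon^2$, obtaining a projection $e$. Let $b=(eye)^{-1/2}\in e\alg e$. Then $\Vert b\Vert\le1/\epsilon$, the vector $q=wb$ is normalized or zero, and $\dist(w,q\alg)\le\sqrt2\epsilon$.
\end{remark}

\section{Distance to Diagonalizable Operators}\label{sec:main}

In this section, we state the main results. Let $\GL(\alg)$ be the invertible group of $\alg$ and $\GL_0(\alg)$ its identity component. Let $\N(\alg)$ be the set of elements $VNV^{-1}$ with $V\in\GL(\alg)$ and $N$ normal. Let $\D(\alg)$ be the subset for which $N$ has finite spectrum. We call the elements of $\D(\alg)$ \emph{diagonalizable}.

\begin{defin}[Defects]
For $x\in\alg$, let $\nu(x)=\max\{\min\sigma(|x|),\min\sigma(|x^*|)\}$. For $T\in\alg$, let
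\begin{align*}
d(T)&=\sup\{\nu(T-z)\mid z\in\C,\ T-z\notin\GL(\alg)\},\\
d_0(T)&=\sup\{\nu(T-z)\mid z\in\C,\ T-z\notin\GL_0(\alg)\}.
\end{align*}
\end{defin}

Thus $d(T)$ measures how robustly some $T-z$ is invertible on one side only, and $d_0(T)$ also takes nonzero $K_1$-classes into account.

\begin{thm}[Distance formulas]\label{thm:main}
Let $\alg$ be admissible. For every $T\in\alg$,
\begin{align*}
\dist(T,\D(\alg))&=d_0(T)=\sup_{z\in\C}\dist(T-z,\GL_0(\alg)),\\
\dist(T,\N(\alg))&=d(T).
\end{align*}
\end{thm}

In the supremum over $z$, a different perturbation may be used for each $z$. The theorem shows that a single perturbation, of the same size up to an arbitrarily small error, works for all $z$ and makes the spectrum finite.

\begin{cor}\label{cor:dense}
Let $\alg$ be admissible.
\begin{enumerate}
\item An element $T$ is a limit of elements with finite spectrum if and only if $T-z\in\overline{\GL_0(\alg)}$ for all $z\in\C$.
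\item In case (F), $\N(\alg)$ is dense in $\alg$. The set $\D(\alg)$ is dense if and only if $K_1(\alg)=0$.
\end{enumerate}
\end{cor}

The condition in the first statement is the one found for normal elements in~\cite{Lin96,FR}. The same construction removes the normality assumption from the theorem of Skoufranis.

\begin{thm}[Limits of nilpotents]\label{thm:nil}
Let $\alg$ be unital, simple and purely infinite. Then $T\in\alg$ is a limit of nilpotents if and only if $\sigma(T)$ is connected, $0\in\sigma(T)$, and $d_0(T)=0$.
\end{thm}

\begin{remark}
Real rank zero cannot be dropped from the first formula. The algebra $\Z$ has no nontrivial idempotents, so $\D(\Z)=\C1$. On the other hand, $d_0(T)=0$ for every self-adjoint $T$.
\end{remark}

\section{Construction of Diagonalizable Approximants}\label{sec:constr}

In this section, we describe the steps of the proof. Only the first step has a cost that cannot be made arbitrarily small.

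\subsection{Triangular models}

We write $[x]\in K_1(\alg)$ for the class of an element $x$ that is invertible in a corner of $\alg$. Spectra and $\nu$ of diagonal blocks are computed in their own corners.

\begin{defin}[Model]
Let $\Omega$ be a union of closed squares $Q_1,\ldots,Q_r$ of a square lattice of mesh $\eta$, and let $\lambda_k\in Q_k$. An \emph{$\eta$-model} is an element of the form
\[
\begin{bmatrix}T_1&X\\0&N\end{bmatrix},\qquad N=\sum_{k=1}^r\lambda_kg_k,
\]
where $g_1,\ldots,g_r$ are nonzero orthogonal projections, $T_1\in e\alg e$ for $e=1-\sum_kg_k$, $\sigma(T_1)=\Omega$, and $\nu(T_1-z)=0$ for $z\in\Omega$. Its \emph{index} is the function $z\mapsto[T_1-z]$ on $\C\setminus\Omega$.
\end{defin}

\begin{prop}\label{prop:model}
Let $\alg$ be admissible, $T\in\alg$, $\delta\ge d(T)$ and $\eta>0$. Let $\Sigma=\{z\mid\nu(T-z)\le\delta\}$. Let $Q_1,\ldots,Q_r$ be the closed lattice squares that meet $\Sigma$, and let $\lambda_k\in Q_k\cap\Sigma$. Then there is an $\eta$-model with these data within $\delta+3\eta$ of $T$, whose index is $z\mapsto[T-z]$.
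\end{prop}

\subsection{Triangularization up to a small corner}

We call $x$ \emph{scalar-triangular} if there are projections $p_0,\ldots,p_s$ with sum $1$ and scalars $\mu_j$ such that
\[
(1-p_0-\cdots-p_{j-1})(x-\mu_j)p_j=0\qquad(j=0,\ldots,s).
\]
These elements have the same closure as $\D(\alg)$; see (A6). A \emph{grid} of mesh $\eta$ is the union of the edges of finitely many squares of side $\eta$ that tile a larger square. Its \emph{cells} are the interiors of the small squares.

\begin{lemma}\label{lem:grid}
Let $\B$ be unital with real rank zero. If the spectrum of $x\in\B$ lies in the union of the cells of a grid of mesh $\eta$, then $x$ is within $6\eta$ of a scalar-triangular element.
\end{lemma}

In a finite von Neumann algebra, the next lemma moves the spectrum off a grid. It suffices for this purpose because its bound grows more slowly than the number of points.

\begin{lemma}\label{lem:plank}
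Let $x_1,\ldots,x_M$ belong to a finite von Neumann algebra, and let $\epsilon>0$. There is $E$ in the algebra with $\Vert E\Vert\le\epsilon$ such that each $x_k+E$ is invertible and $\Vert(x_k+E)^{-1}\Vert\le6\sqrt M/\epsilon$.
\end{lemma}

Returning from a weak closure to $\alg$ leaves an error that is small only in the following weak sense. In case (I), assume that $\alg$ is separable and fix an irreducible representation of it on a Hilbert space $H$. A bounded sequence $(x_n)$ in $\alg$ is called \emph{null} if $x_n\to0$ strongly on $H$ in case (I), and if $\sup_\tau\tau(x_n^*x_n)\to0$ in case (F). The supremum is over all tracial states.

\begin{prop}\label{prop:weak}
Let $\alg$ be admissible, and separable in case (I). Let $e\ne0$ be a projection, let $T_1\in e\alg e$ satisfy $\nu(T_1-z)=0$ on $\sigma(T_1)$, and let $\epsilon>0$. Then there are a null sequence of projections $e_n\le e$ and elements
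\[
T^{(n)}=\begin{bmatrix}D_n&*\\0&S_n\end{bmatrix}\in e\alg e,\qquad S_n\in e_n\alg e_n,
\]
such that $\Vert T^{(n)}-T_1\Vert\le\epsilon$ and $D_n$ is scalar-triangular. In case (I), if $\sigma(T_1)$ is connected and contains $0$, then $D_n$ can be taken nilpotent.
\end{prop}

\subsection{Absorption by feedback}

It remains to deal with the block $S_n$, whose norm need not be small. We couple it to the scalar block $N$ of the model. The next lemma shows that a matrix close to a scalar, with very weak input and output couplings, can have an essentially arbitrary transfer function on the nearby part of a grid.

\begin{lemma}[Realization]\label{lem:real}
Let $\Gamma$ be a grid and $\lambda\notin\Gamma$. Let $\varphi$ be a smooth function with compact support in $\{|z-\lambda|<\rho\}$, and let $\gamma>0$. There are a complex matrix $\mathbf M$ and vectors $\mathrm b,\mathrm c$ such that $\Vert\mathbf M-\lambda\Vert\le3\rho$, $\sigma(\mathbf M)\cap\Gamma=\emptyset$, $\Vert\mathrm b\Vert,\Vert\mathrm c\Vert\le\gamma$, and
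\[
\sup_{z\in\Gamma}\big|\mathrm c^{\top}(z-\mathbf M)^{-1}\mathrm b-\varphi(z)\big|\le\gamma.
\]
\end{lemma}

This leads to an absorption result for all algebras of real rank zero. The multiplicity in it does not depend on the algebra, so it can be fixed before the small corner is chosen.

\begin{prop}[Absorption]\label{prop:absorb}
Let $\eta,R>0$. Let $\Omega\subseteq\C$ be a compact set each of whose points is within $3\eta/2$ of one of $\lambda_1,\ldots,\lambda_r$. There is a compact set $\Gamma_0\subseteq\C\setminus\Omega$ such that for every $L>0$ there is $m\in\mathbb N$ with the following property.

Let $\B$ be unital with real rank zero, and let $S\in\B$ satisfy $\Vert S\Vert\le R$. Assume $S-z\in\GL_0(\B)$ and $\Vert(S-z)^{-1}\Vert\le L$ for $z\in\Gamma_0$. Then
\[
\dist\big(S\oplus\lambda_11_m\oplus\cdots\oplus\lambda_r1_m,\ \D(M_{1+rm}(\B))\big)\le16\eta.
\]
\end{prop}

Combining Propositions~\ref{prop:weak} and~\ref{prop:absorb} gives the first of the next two results. For the second, we split off a normal block that carries the index.

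\begin{prop}\label{prop:zero}
In an admissible algebra $\alg$, an $\eta$-model with zero index has distance at most $18\eta$ from $\D(\alg)$.
\end{prop}

\begin{prop}\label{prop:any}
Let $\alg$ be admissible and let $p\in\alg$ be a nonzero projection. Every $\eta$-model is within $22\eta$ of an element similar to $N_+\oplus D$. Here, $D$ is normal with finite spectrum, $N_+\in e_+\alg e_+$ is normal, and $e_+$ is equivalent to a proper, possibly zero, subprojection of $p$.
\end{prop}

\section{Modal Decomposition with RKHMs}\label{sec:modal}

In this section, we return to eigenpairs. Let $\mathcal W$ be a Hilbert $\alg$-module with an orthonormal basis $q_1,\ldots,q_n$, and let $p_i=\langle q_i,q_i\rangle$. For example, $\mathcal W$ may be obtained from feature vectors in an RKHM by Gram--Schmidt orthonormalization with Remark~\ref{rem:gs}, and $K\in\mathcal L(\mathcal W)$ may be an estimated Perron--Frobenius operator.

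\begin{defin}[Modal basis]
A \emph{modal basis} for $K\in\mathcal L(\mathcal W)$ is a family $v_i=Vq_i$, where $V\in\mathcal L(\mathcal W)$ is invertible, such that $Kv_i=v_ia_i$ with normal $a_i\in p_i\alg p_i$. It is \emph{scalar} if every $a_i$ has finite spectrum.
\end{defin}

A modal basis gives, for all $u\in\mathcal W$ and $s\in\mathbb N$, the decomposition
\[
K^su=\sum_{i=1}^nv_ia_i^sc_i,\qquad c_i=\langle q_i,V^{-1}u\rangle.
\]
If the basis is scalar, this is a finite sum of terms $\lambda^sw$ with $\lambda\in\C$ and $w\in\mathcal W$.

\begin{thm}\label{thm:modal}
Let $\alg$ be admissible and $K\in\mathcal L(\mathcal W)$. The distance from $K$ to the operators with a modal basis is $d(K)$. The distance to those with a scalar modal basis is $d_0(K)$. In case (F), the former distance is always zero.
\end{thm}

\begin{remark}
Let $\alg$ be an irrational rotation algebra with its standard unitary generators $u,v$. Let $\mathcal W=\alg$ and $K=u+cv$, where $0<c<1$. This non-normal operator is invertible, $[K]=[u]\ne0$, and $\nu(K)\ge1-c$. Hence no perturbation of norm less than $1-c$ gives it a scalar modal basis. Arbitrarily small perturbations give it a modal basis with an $\alg$-valued eigenvalue.
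\end{remark}

\section{Conclusions}\label{sec:concl}

We determined the exact perturbation needed for modal decomposition over admissible $C^*$-algebras, with scalar and with $C^*$-algebra-valued eigenvalues. The difference between the two is the $K_1$-obstruction, which is invisible over matrix algebras. The results are existence statements and do not give an algorithm or a bound on the conditioning of the basis. We do not know whether the formulas hold in every infinite-dimensional unital simple $C^*$-algebra of real rank zero.

\appendix

\section{Notations and standard facts}\label{ap:facts}

In a corner $e\alg e$, a scalar $z$ stands for $ze$. Blocks on a zero projection are omitted. We use the following facts.

\begin{itemize}
\item[(A1)] Real rank zero passes to corners and matrix algebras, holds for von Neumann algebras, and implies that hereditary subalgebras have approximate units of projections~\cite{BP}. Let $y\ge0$ and $\gamma>0$. The hereditary subalgebra generated by $(y-\gamma)_+$ then contains a projection $e$ with
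\[
e\le y/\gamma,\qquad eye\ge\gamma e,\qquad\Vert(1-e)y(1-e)\Vert\le2\gamma.
\]
Similarly, if $\min\sigma(|x|)<t$, there is a projection $f\ne0$ with $\Vert xf\Vert\le t$.

\item[(A2)] In real rank zero, every unitary connected to $1$ is a limit of unitaries with finite spectrum~\cite{Lin93}. Also, two equivalent finite orthogonal sums of projections have a common refinement, up to equivalence~\cite{AP}.

\item[(A3)] Let $\alg$ be admissible. For every projection $p\ne0$, the natural map $\GL(p\alg p)/\GL_0(p\alg p)\to K_1(\alg)$ is an isomorphism. Nonzero projections with the same $K_0$-class are equivalent. See~\cite{Cu} for (I) and~\cite{Rie,Bl} for (F).

\item[(A4)] An admissible algebra has no minimal projections, and any two nonzero projections have equivalent nonzero subprojections. Hence, given $m$ and finitely many nonzero projections, each of them dominates $m$ orthogonal copies of a common nonzero projection. In case (I), every nonzero projection dominates any finite number of orthogonal copies of any projection. Repeated splitting embeds the continuous functions on the Cantor set unitally in each nonzero corner. So each nonzero corner contains normal elements with any prescribed nonempty compact spectrum.

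\item[(A5)] Let $H$ be separable and infinite-dimensional. Let $x\in\B(H)$ be such that $x-z$ is not semi-Fredholm for any $z\in\sigma(x)$. Then $x$ is a limit of algebraic operators. If $\sigma(x)$ is also connected and contains $0$, then $x$ is a limit of nilpotents. These are special cases of~\cite{AFV73,V74,AFV74}; see also~\cite{Her}. Algebraic operators are scalar-triangular in $\B(H)$, with all $\mu_j=0$ in the nilpotent case.

\item[(A6)] A scalar-triangular element satisfies $\prod_j(x-\mu_j)=0$. After a small perturbation, the $\mu_j$ are distinct. Then $x=\sum_j\mu_jP_j$ with idempotents $P_j$ that sum to $1$ and annihilate each other, and conjugation by $(\sum_jP_j^*P_j)^{1/2}$ makes $x$ normal. Conversely, such an element is scalar-triangular with respect to the range projections of the partial sums of the $P_j$. It follows that a block upper triangular element has distance at most $t$ from $\D$ if each diagonal block does.

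\item[(A7)] Let $\tau$ be a faithful normal tracial state on a von Neumann algebra, and put $\ell(x)=\tau(\log|x|)\in[-\infty,\infty)$. Then $\ell(xy)=\ell(x)+\ell(y)$~\cite{FK}, and $t\mapsto\ell(x+ty)$ is subharmonic or identically $-\infty$~\cite{Br}. Since $\ell(x)=\inf_{s>0}\frac12\tau(\log(x^*x+s))$, it is upper semicontinuous on bounded sets for the norm $\Vert x\Vert_1=\tau(|x|)$.

\item[(A8)] The algebra $\Z$ has a unique tracial state and is isomorphic to its infinite tensor power~\cite{JS}. It contains a self-adjoint element with spectrum $[0,1]$ whose distribution is Lebesgue measure~\cite[Theorem 2.1]{Ror}.
\end{itemize}

\section{Proofs}\label{ap:proof}

\subsection*{Proof of Proposition~\ref{prop:model}}

First, we prove the following lemma.

\begin{lemma}\label{lem:indep}
Let $\alg$ be admissible. Given nonzero projections $p_1,\ldots,p_s$, a finite set $\mathcal F\subseteq\alg$ and $\gamma>0$, there are nonzero projections $p_i'\le p_i$ with $\Vert p_i'xp_j'\Vert\le\gamma$ for $i\ne j$ and $x\in\mathcal F$.
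\end{lemma}

\begin{proof}
The estimates pass to subprojections, so it suffices to treat one element $y=p_1xp_2$. If $y^*y$ is not invertible in $p_2\alg p_2$, (A1) gives a nonzero $p_2'\le p_2$ with $\Vert yp_2'\Vert\le\gamma$. Otherwise, choose $0\ne p_2'<p_2$. The range projection $f$ of $yp_2'$ lies in $\alg$. Since $y$ is bounded below on $p_2$, the projection $f$ is strictly smaller than the range projection of $y$. Thus $p_1'=p_1-f$ is nonzero and $p_1'yp_2'=0$.
\end{proof}

The set $\Sigma$ is compact, and it contains $\sigma(T)$ because $\delta\ge d(T)$. It lies in the interior of $\Omega=\bigcup_kQ_k$. Hence there is $\epsilon\in(0,\eta]$ such that $\nu(T-z)>\delta+\epsilon$ for $z\notin\Omega$.

By (A1), there are nonzero projections $f_k,h_k$ with
\[
\Vert(T-\lambda_k)f_k\Vert\le\delta+\epsilon/2,\qquad\Vert h_k(T-\lambda_k)\Vert\le\delta+\epsilon/2.
\]
Apply Lemma~\ref{lem:indep} to these $2r$ projections with $\mathcal F=\{1,T,T^*,T^*T,TT^*\}$. The resulting projections are almost orthogonal, so we may perturb them to be exactly orthogonal. All the errors tend to $0$ with $\gamma$.

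Let $y_1,\ldots,y_{2r}$ be the elements $(T-\lambda_k)f_k$ and $h_k(T-\lambda_k)$ for the new projections. For $i\ne j$, both $y_i^*y_j$ and $y_iy_j^*$ tend to $0$ with $\gamma$. Therefore $\Vert\sum_iy_i\Vert\le\max_i\Vert y_i\Vert+o(1)$. Put $f=\sum_kf_k$, $h=\sum_kh_k$, and
\[
T'=T-\sum_k(T-\lambda_k)f_k-\sum_kh_k(T-\lambda_k)(1-f).
\]
Since $h_kTf$ is also small, $\Vert T'-T\Vert\le\delta+\epsilon$ for small $\gamma$. Direct computation gives $T'f_k=\lambda_kf_k$ and $h_kT'=\lambda_kh_k$. So $T'$ is upper triangular with respect to $(f,1-f-h,h)$. Denote its middle diagonal block by $T_2$.

For $z\notin\Omega$, the segment from $T-z$ to $T'-z$ consists of invertible elements. The outer diagonal blocks of $T'-z$ are invertible with class zero. Hence $T_2-z$ is invertible and $[T_2-z]=[T-z]$.

Split $h_k=h_k'+g_k$ into two nonzero projections. By (A4), replace the diagonal blocks $\lambda_kf_k$ and $\lambda_kh_k'$ by normal elements with spectrum $Q_k$. This costs at most $\sqrt2\eta$. The compression $T_1$ of the result to $e=1-\sum_kg_k$ is upper triangular with middle block $T_2$. Its first and last diagonal blocks are normal with spectrum $\Omega$. Thus, for $z\in\Omega$, the element $T_1-z$ is neither left nor right invertible. For $z\notin\Omega$, it is invertible, and its class is $[T_2-z]$ because each $Q_k$ is convex. \qed

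\subsection*{Proof of Lemma~\ref{lem:grid}}

Order the Riesz idempotents of $x$ associated with the cells, and take the range projections of their partial sums. With respect to this flag, $x$ is upper triangular. Compression to a diagonal block is a homomorphism on the upper triangular elements. It sends the corresponding Riesz idempotent to the unit and the others to zero. So each diagonal block is $\mu+C$, where $\mu$ is the center of a cell and $C$ has spectral radius less than $\eta$. It suffices to treat each $C$ in its corner.

We use Rota's similarity. The element $G=\sum_{n\ge0}\eta^{-2n}C^{*n}C^n$ satisfies $C^*GC\le\eta^2G$, that is, $\Vert G^{1/2}CG^{-1/2}\Vert\le\eta$. Approximate $G^{1/2}$ by a positive invertible element with finite spectrum, so that the bound becomes $3\eta/2$. Then round its eigenvalues up to powers of $2$. We obtain $V=\sum_i2^ip_i$, with finitely many orthogonal projections $p_i$ summing to the unit, such that $Y=VCV^{-1}$ has norm at most $3\eta$. Now
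\[
\Big\Vert\sum_{i\ge j}p_iCp_j\Big\Vert
=\Big\Vert\sum_{n\ge0}2^{-n}\sum_jp_{j+n}Yp_j\Big\Vert\le6\eta.
\]
Removing this part leaves a strictly upper triangular element. \qed

\subsection*{Proof of Lemma~\ref{lem:plank}}

A finite von Neumann algebra is a direct product of algebras with faithful normal tracial states. The bounds are uniform, so we may assume that there is such a state $\tau$. By scaling, we may assume $\epsilon=2$.

On the ball $\Vert E\Vert\le3$, which is complete for $\Vert\cdot\Vert_1$, consider
\[
\Phi(E)=\frac1M\sum_{k=1}^M\ell(x_k+E)-\frac12\tau(E^*E).
\]
By (A7), $\Phi$ is upper semicontinuous and bounded above. It is finite at almost every scalar in the ball, because $t\mapsto\ell(x_k+t)$ is subharmonic. Let $\theta=1/(10M)$. Ekeland's variational principle~\cite{Ek} gives $E$ with $\Phi(E)>-\infty$ and
\begin{equation}\label{eq:ek}
\Phi(E')\le\Phi(E)+\theta\Vert E'-E\Vert_1\qquad(\Vert E'\Vert\le3).
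\end{equation}

First, we show $\Vert E\Vert\le2$. Let $p$ be the spectral projection of $|E|$ for $(2,3]$, and let $E_t=E(1-p)+tEp$. The function
\[
U(w)=\frac1M\sum_k\ell\big((x_k+E)(1-p)+Ep+wx_kp\big)
\]
is subharmonic on $\C$. For $w\ne0$, the argument of $\ell$ equals $(x_k+E_{1/w})(1-p+wp)$. Thus
\[
U(w)=\frac1M\sum_k\ell(x_k+E_{1/w})+\tau(p)\log|w|.
\]
By the maximum principle, $U(w)\ge U(1)$ for some $|w|=2$. For $t=1/w$, we have $\Vert E_t\Vert\le3$ and
\[
\tau(E^*E)-\tau(E_t^*E_t)=\tfrac34\tau(E^*Ep)\ge3\tau(p).
\]
Hence $\Phi(E_t)-\Phi(E)\ge(3/2-\log2)\tau(p)$. On the other hand, $\theta\Vert E_t-E\Vert_1\le0.45\,\tau(p)$. So \eqref{eq:ek} forces $p=0$.

Next, fix $k$ and write $x_k+E=ua$, with $u$ unitary and $a\ge0$. Let $\rho=M^{-1/2}$, and let $p$ now be the spectral projection of $a$ for $[0,\rho/3]$. Put $E'=E+tup$, which lies in the ball for $|t|=\rho$, and average over this circle.

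The quadratic term of $\Phi$ decreases by $\tau(p)/(2M)$. The terms with $j\ne k$ do not decrease, by subharmonicity. The mean of $\log|s+t|$ is $\log\rho$ for $0\le s\le\rho$, so $\ell(a+tp)$ has mean at least $\ell(a)+\tau(p)\log3$. By \eqref{eq:ek},
\[
(\log3-1/2)\,\tau(p)/M\le\theta\rho\,\tau(p).
\]
Therefore $p=0$ and $\Vert(x_k+E)^{-1}\Vert\le3\sqrt M$. \qed

\subsection*{Proof of Proposition~\ref{prop:weak}}

Let $\B=e\alg e$, and denote its unit by $1$ in this proof. A tracial state of $\alg$ restricts to a multiple, with factor at most one, of a tracial state of $\B$. So tracial estimates may be proved in $\B$.

\emph{Step 1: the weak closure.} In case (I), let $\M=\B(eH)$, the weak closure of $\B$. Since $\B$ is simple, unital and infinite-dimensional, it embeds in the Calkin algebra of $eH$. Thus $T_1-z$ is not semi-Fredholm for $z\in\sigma(T_1)$, and (A5) applies.

In case (F), let $\M$ be the weak closure of $\B$ in the direct sum of its tracial representations. This is a finite von Neumann algebra. Take a grid of mesh $\beta$ that encloses the disc $|z|\le\Vert T_1\Vert+\beta$. Divide each edge into $l$ equal parts. This gives $M=O(l)$ points $z_k$ such that every point of the grid is within $\beta/l$ of one of them. Apply Lemma~\ref{lem:plank} to the elements $T_1-z_k$, with a perturbation of norm at most $\beta$. For large $l$ we have $6\sqrt M/l<1$, so the perturbed element has no spectrum on the grid. By Lemma~\ref{lem:grid}, $T_1$ is within $7\beta$ of a scalar-triangular element of $\M$.

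In both cases, we obtain $E\in\M$ with $\Vert E\Vert\le\epsilon/2$ such that $T_1+E$ is scalar-triangular, say with data $p_j,\mu_j$ for $j=0,\ldots,s$. Under the additional hypothesis in case (I), we take all $\mu_j=0$.

\emph{Step 2: approximate solutions in $\B$.} Let $\chi_j(t)=\max\{0,1-|t-j|\}$. For $0\le b'\le s$ and $\Vert E'\Vert\le\epsilon/2$, put
\[
F(b',E')=\dist(b',\mathbb Z)^2+\sum_{j=0}^s\Big|\sum_{i=j}^s\chi_i(b')(T_1+E'-\mu_j)\chi_j(b')\Big|^2,
\]
where $\dist(b',\mathbb Z)$ is defined by functional calculus. These elements are uniformly bounded, and $F(b,E)=0$ for $b=\sum_jjp_j$.

By Kaplansky's density theorem, there is a net $(b_\alpha,E_\alpha)$ in $\B$, with the same bounds, that converges $*$-strongly to $(b,E)$. Then $F_\alpha=F(b_\alpha,E_\alpha)\to0$ strongly. In case (I), we can take a sequence. In case (F), $\tau(F_\alpha)\to0$ for each tracial state $\tau$. We claim that $\sup_\tau\tau(F(b',E'))$ can be made arbitrarily small with $b',E'\in\B$. This is clear if there are finitely many extremal tracial states.

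Suppose that $\B$ is $\Z$-stable, and let $\gamma>0$. Some finite convex combination satisfies $\sum_it_i\tau(F_{\alpha_i})<\gamma$ for all $\tau$. Otherwise, the Hahn--Banach theorem would give a probability measure on the tracial state space whose barycenter takes a value at least $\gamma$ on every $F_\alpha$.

By (A8), after arbitrarily small norm perturbations, we may assume $\B=\B_0\otimes\Z$ with $T_1$ and all $b_{\alpha_i},E_{\alpha_i}$ in $\B_0$. Let $\xi\in\Z$ be the self-adjoint element in (A8). Choose continuous functions $\psi_i:[0,1]\to[0,1]$ with disjoint supports such that $\psi_i=1$ on an interval of length $(1-\gamma)t_i$. Put
\[
b'=\sum_ib_{\alpha_i}\otimes\psi_i(\xi),\qquad E'=\sum_iE_{\alpha_i}\otimes\psi_i(\xi).
\]
As an element of $C([0,1],\B_0)$, $F(b',E')$ equals $F_{\alpha_i}$ on the $i$-th interval. Every tracial state on $\B_0\otimes\Z$ is a product state. Hence $\sup_\tau\tau(F(b',E'))=O(\gamma)$, which proves the claim.

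We now have a sequence $(b_n,E_n)$ in $\B$ for which $F(b_n,E_n)^{1/2}$ is null. By real rank zero, we may assume that $b_n$ has finite spectrum. Rounding its eigenvalues to the nearest integers changes $b_n$ and each $\chi_j(b_n)$ by a null sequence. We obtain projections $p_{n,0},\ldots,p_{n,s}$ with sum $1$ such that
\[
\Big(1-\sum_{i<j}p_{n,i}\Big)(T_1+E_n-\mu_j)p_{n,j}
\]
is null for each $j$. In case (I), the sequences $E_n$ and $p_{n,j}$ converge strongly. So in both cases, multiplying a null sequence by these sequences, on either side, gives a null sequence.

\emph{Step 3: norm estimates.} We use the following consequence of (A1):
\begin{itemize}
\item[($*$)] Let $(x_nf_n)$ be null, where $f_n$ are projections, and let $\gamma>0$. There are projections $f_n'\le f_n$ such that $(f_n-f_n')$ is null and $\Vert x_nf_n'\Vert\le\gamma$.
\end{itemize}
Indeed, apply (A1) in $f_n\alg f_n$ to $f_nx_n^*x_nf_n$, with threshold $\gamma^2/2$, and take the complementary projection.

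Applying ($*$) successively for $j=0,\ldots,s$, we find $p'_{n,j}\le p_{n,j}$ with null differences such that
\[
y_{n,j}=\Big(1-\sum_{i<j}p'_{n,i}\Big)(T_1+E_n-\mu_j)p'_{n,j}
\]
has norm at most $\epsilon/(2s+2)$. Then $T^{(n)}=T_1+E_n-\sum_jy_{n,j}$ and $e_n=1-\sum_jp'_{n,j}$ have the required properties. The diagonal entries of $D_n$ are the $\mu_j$. \qed

\subsection*{Proof of Lemma~\ref{lem:real}}

For $n\in\mathbb N$, let $a(z)=(2\rho/(z-\lambda))^n$. It is bounded on $\Gamma$, and $|1/a|\le2^{-n}$ on the support of $\varphi$. The Cauchy--Pompeiu formula for the smooth function $\varphi/a$ gives
\[
\varphi(z)=\frac1\pi\int_\C\frac{a(z)}{z-w}\,\frac{\bar\partial\varphi(w)}{a(w)}\,dA(w)\qquad(z\in\Gamma),
\]
where $dA$ is area measure. Fix $n$ with $2^{-n}\pi^{-1}\int|\bar\partial\varphi|\,dA\le\gamma^2$.

The grid has area zero, and $\int_U|z-w|^{-1}dA(w)\le2\sqrt{\pi A(U)}$ for every measurable set $U$. So deleting a thin neighborhood of $\Gamma$ from the domain of integration causes a uniformly small error. On the rest of the support, $a(z)/(z-w)$ is uniformly continuous in $(z,w)$. Riemann sums therefore give
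\[
\sup_{z\in\Gamma}\Big|\varphi(z)-\sum_j\alpha_j\frac{a(z)}{z-w_j}\Big|\le\gamma,\qquad\sum_j|\alpha_j|\le\gamma^2,
\]
with $w_j\notin\Gamma$ and $|w_j-\lambda|<\rho$.

Let $\mathbf M_j$ be the upper bidiagonal matrix of size $n+1$ with diagonal $(\lambda,\ldots,\lambda,w_j)$ and superdiagonal entries $2\rho$. Then $\Vert\mathbf M_j-\lambda\Vert\le3\rho$, and the $(1,n+1)$ entry of $(z-\mathbf M_j)^{-1}$ is $a(z)/(z-w_j)$. Take $\mathbf M=\bigoplus_j\mathbf M_j$. In the $j$-th block, let $\mathrm c$ and $\mathrm b$ be the first and last basis vectors, each multiplied by the same square root of $\alpha_j$. \qed

\subsection*{Proof of Proposition~\ref{prop:absorb}}

Choose a grid $\Gamma$ of mesh $\eta$ that contains no $\lambda_k$ and encloses the disc of radius $R+\max_k|\lambda_k|+10\eta$. Let $\Gamma_0$ be the union of its closed edges that do not meet $\Omega$. Fix $L$. All constants and scalar data below are independent of $\B$ and $S$.

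First, we extend $S-z$ from $\Gamma_0$ to an invertible function on $\Gamma$. At a vertex $v\in\Gamma_0$, write $S-v=u|S-v|$. By (A2), $u=\exp(ia)\exp(ia')$ with self-adjoint $a,a'$ of norm at most $\pi$. The path
\[
t\mapsto\exp(ita)\exp(ita')|S-v|^t\qquad(0\le t\le1)
\]
joins $1$ to $S-v$. Define $h(z)=S-z$ on $\Gamma_0$. Put $h=1$ at the other vertices and at the midpoints of the other edges. On each remaining half edge, use the above path or the constant path.

Then $h:\Gamma\to\GL(\B)$ is continuous. There is a constant $C$ that bounds $\Vert h(z)^{-1}\Vert$, and also bounds the norm and the Lipschitz constant along each edge of
\[
E(z)=h(z)-(S-z).
\]
The function $E$ vanishes on $\Gamma_0$.

Next, choose finitely many smooth functions $\varphi_i\ge0$ with sum $1$ on $\Gamma$, and points $z_i\in\Gamma\cap\operatorname{supp}\varphi_i$. Take the supports of diameter less than $\eta/2$, and so small that the Lipschitz bound implies
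\[
\Big\Vert E(z)-\sum_i\varphi_i(z)E(z_i)\Big\Vert\le\frac1{4C}\qquad(z\in\Gamma).
\]
Discard the indices with $z_i\in\Gamma_0$, which do not contribute. Each remaining $z_i$ lies on an edge that meets $\Omega$. So $\varphi_i$ is supported in the open disc of radius $3\eta$ about some $\lambda_{k(i)}$.

Lemma~\ref{lem:real} gives $\mathbf M_i,\mathrm b_i,\mathrm c_i$ with $\Vert\mathbf M_i-\lambda_{k(i)}\Vert\le9\eta$ and $\sigma(\mathbf M_i)\cap\Gamma=\emptyset$. Write $r_i(z)=\mathrm c_i^\top(z-\mathbf M_i)^{-1}\mathrm b_i$. We can arrange
\[
\sum_i\sup_\Gamma|r_i-\varphi_i|\le\frac1{4C^2},\qquad
C\sum_i\Vert\mathrm b_i\Vert\le\eta,\qquad\sum_i\Vert\mathrm c_i\Vert\le\eta.
\]
Let $m\ge1$ be at least the sum of the sizes of the $\mathbf M_i$.

Assign to each $\mathbf M_i$ its own coordinates in the block $\lambda_{k(i)}1_m$. On these coordinates together with the first one, replace the given direct sum by
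\[
\begin{bmatrix}S&\big[\mathrm c_i^\top\otimes1\big]_i\\[2pt]\big[\mathrm b_i\otimes E(z_i)\big]_i&\bigoplus_i\mathbf M_i\otimes1\end{bmatrix}.
\]
Leave the other coordinates unchanged. The perturbation has norm at most $10\eta$. After subtracting $z\in\Gamma$, the lower right block is invertible, and its Schur complement is
\[
S-z+\sum_ir_i(z)E(z_i).
\]
This is within $1/(2C)$ of $h(z)$, hence invertible. Thus the perturbed element has no spectrum on $\Gamma$, and Lemma~\ref{lem:grid} completes the proof. \qed

\subsection*{Proof of Proposition~\ref{prop:zero}}

In case (I), we may assume that $\alg$ is separable. Indeed, by (A3), we can choose a path from $T_1-z$ to $e$ in $\GL(e\alg e)$ for one $z$ in each component of $\C\setminus\Omega$. These paths and the data of the model lie in a separable unital subalgebra that is simple and purely infinite. One obtains it by the usual countable closure argument, applied to the property that each $x\ne0$ satisfies $axb=1$ for some $a,b$ with $\Vert a\Vert\Vert b\Vert\le2/\Vert x\Vert$.

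Apply Proposition~\ref{prop:absorb} with $R=\Vert T_1\Vert+\eta$ to obtain $\Gamma_0$. Take $L>0$ with $\Vert(T_1-z)^{-1}\Vert\le L/2$ on $\Gamma_0$, and let $m$ be the corresponding multiplicity. Then apply Proposition~\ref{prop:weak} with $\epsilon=\min\{\eta,1/L\}$.

For $z\in\Gamma_0$, the element $T^{(n)}-z$ is invertible with class zero, and its inverse has norm at most $L$. The block $D_n-z$ is left invertible and has finite spectrum. So it is invertible with class zero. Therefore $S_n-z$ is invertible with class zero, and its inverse is a corner of $(T^{(n)}-z)^{-1}$. By (A3), $S_n$ satisfies the hypotheses of Proposition~\ref{prop:absorb} in $e_n\alg e_n$.

The sequences $(e_nXg_k)_n$ are null. By ($*$), there are projections $g_{n,k}\le g_k$ such that $(g_k-g_{n,k})_n$ is null and $\Vert e_nXg_{n,k}\Vert\le\eta/r$. For large $n$, each $g_{n,k}$ dominates $m$ orthogonal copies of $e_n$. In case (I), this holds as soon as $g_{n,k}\ne0$. In case (F), it follows from strict comparison, because $\min_\tau\tau(g_k)>0$ by simplicity.

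Fix such an $n$, and let $g'$ be the sum of these $rm$ copies. It commutes with $N$. In the model, replace $T_1$ by $T^{(n)}$ and subtract $e_nXg'$. The total change is at most $2\eta$. The result is upper triangular with respect to $(e-e_n,\ e_n+g',\ 1-e-g')$, with diagonal blocks
\[
D_n,\qquad S_n\oplus Ng',\qquad N(1-e-g').
\]
The first and last blocks are scalar-triangular. The middle corner is isomorphic to $M_{1+rm}(e_n\alg e_n)$, and the middle block corresponds to $S_n\oplus\lambda_11_m\oplus\cdots\oplus\lambda_r1_m$. Proposition~\ref{prop:absorb} and (A6) give the bound $2\eta+16\eta$. \qed

\subsection*{Proof of Proposition~\ref{prop:any}}

If the index is zero, take $e_+=0$ and use Proposition~\ref{prop:zero}. In general, the index is constant on each component of $\C\setminus\Omega$ and zero on the unbounded one. For a bounded component, add the oriented boundaries of the open lattice squares that it contains. The result is a cycle in $\Omega$ with winding number one on that component and zero on the others. Decomposing these cycles, we find polygonal loops $\gamma_1,\ldots,\gamma_s:\mathbb T\to\Omega$ and classes $\kappa_l\in K_1(\alg)$ with
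\[
[T_1-z]=\sum_{l=1}^s\operatorname{wind}(\gamma_l,z)\,\kappa_l\qquad(z\notin\Omega).
\]

By (A4), choose a projection $f\ne0$ such that $p$ and each $g_k$ dominate $2s+1$ orthogonal copies of $f$. By (A3), there are unitaries $u_l\in f\alg f$ with $[u_l]=\kappa_l$. Put
\[
N_+=\bigoplus_l\gamma_l(u_l),\qquad N_-=\bigoplus_l\gamma_l(u_l^*).
\]
These are normal, and $[N_\pm-z]=\pm[T_1-z]$ for $z\notin\Omega$.

Each $u_l\oplus u_l^*$ is connected to the identity. By (A2), $N_-\oplus N_+$ is a limit of normal elements with finite spectrum in $\Omega$. Move each of their eigenvalues to the point $\lambda_k$ of a square containing it. This shows that $N_-\oplus N_+$ is within $3\eta$ of $\sum_k\lambda_kP_k$, where the projections $P_k$ sum to the unit of $M_{2s}(f\alg f)$.

Each $P_k$ is equivalent to a proper subprojection of $g_k$. The sum of the implementing partial isometries identifies $M_{2s}(f\alg f)$ with a corner of $\alg$, preserves $K_1$-classes, and carries $\sum_k\lambda_kP_k$ to a direct summand of $N$. Thus a perturbation of norm at most $3\eta$ replaces $N$ by $N_-\oplus N'\oplus N_+$, where $N'=\sum_k\lambda_kg_k'$ and all $g_k'\ne0$. Let $e_+$ be the unit of the block $N_+$.

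The compression of the perturbed element to $1-e_+$ is an $\eta$-model in that corner. Its scalar block is $N'$, and its first block is
\[
T_1'=\begin{bmatrix}T_1&*\\0&N_-\end{bmatrix}.
\]
To see this, let $z\in\Omega$. The element $T_1'-z$ is not left invertible, because $T_1-z$ is not. If it were right invertible, the normal element $N_--z$ would be invertible, and then $T_1-z$ would be right invertible. So $\nu(T_1'-z)=0$. For $z\notin\Omega$, the element $T_1'-z$ is invertible with class zero.

By Proposition~\ref{prop:zero}, this compression is at distance less than $19\eta$ from a diagonalizable element $D'$. The set $\sigma(N_+)$ lies in finitely many segments. After adding a small scalar to $D'$, we may therefore assume $\sigma(D')\cap\sigma(N_+)=\emptyset$. By the Sylvester--Rosenblum theorem, an upper triangular element with diagonal blocks $D'$ and $N_+$ is similar to their direct sum. \qed

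\subsection*{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dense}}

Suppose $\Vert y-x\Vert<\nu(x)$. Then all elements of the segment from $x$ to $y$ are left invertible, or all are right invertible. The invertible elements are relatively open and closed in each of these two sets. So $y$ is invertible on at least one side, $y\in\GL$ if and only if $x\in\GL$, and $y\in\GL_0$ if and only if $x\in\GL_0$.

An element similar to a normal one is invertible if it is invertible on one side. Hence $d(T)\le\dist(T,\N(\alg))$. Let $\mathcal F$ be the set of elements with finite spectrum. For $y\in\mathcal F$, the resolvent set is connected and dense, so $y-z\in\overline{\GL_0(\alg)}$ for all $z$. Therefore
\begin{equation}\label{eq:chain}
d_0(T)\le\sup_z\dist(T-z,\GL_0(\alg))\le\dist(T,\mathcal F)\le\dist(T,\D(\alg)).
\end{equation}

Conversely, apply Proposition~\ref{prop:model} with $\delta=d_0(T)$. For $z\notin\Omega$, we have $\nu(T-z)>d_0(T)$, so $T-z\in\GL_0(\alg)$. The model thus has zero index, and Proposition~\ref{prop:zero} gives $\dist(T,\D(\alg))\le d_0(T)+21\eta$. With $\delta=d(T)$, Propositions~\ref{prop:model} and~\ref{prop:any} give $\dist(T,\N(\alg))\le d(T)+25\eta$. Letting $\eta\to0$ proves the theorem.

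The first statement of the corollary follows from equality in \eqref{eq:chain}. In case (F), one-sided invertibility implies invertibility, so $d(T)=0$ for all $T$. If $K_1(\alg)=0$, then $d_0=d$ by (A3). Otherwise there is a unitary $u\notin\GL_0(\alg)$, and $d_0(u)\ge1$. \qed

\subsection*{Proof of Theorem~\ref{thm:nil}}

Let $T$ be a limit of nilpotents. Then $d_0(T)=0$ by \eqref{eq:chain}. Continuity of Riesz idempotents shows that $\sigma(T)$ is connected, and openness of $\GL(\alg)$ shows $0\in\sigma(T)$.

For the converse, we use the normal case~\cite[Corollary 4.13]{Sk}. It states that a normal element $x$ of a unital simple purely infinite algebra is a limit of nilpotents if $\sigma(x)$ is connected, $0\in\sigma(x)$, and $x-z\in\GL_0$ for all $z\notin\sigma(x)$.

Fix $\rho>0$. Apply Proposition~\ref{prop:model} with $\delta=0$ and small $\eta$. Here $\Sigma=\sigma(T)$, so $\Omega$ is connected and contains $0$, and the index is zero. Follow the proof of Proposition~\ref{prop:zero} with $D_n$ nilpotent. Inside each $g_{n,k}$, include in $g'$ one further nonzero projection besides the $m$ copies of $e_n$, leaving a nonzero remainder. We obtain an upper triangular element within $22\eta$ of $T$, with diagonal blocks
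\[
D_n,\qquad Y\oplus N_1,\qquad N_2.
\]
Here $Y$ is diagonalizable, and $N_1,N_2$ are normal with spectrum $\{\lambda_1,\ldots,\lambda_r\}$.

Let $\Delta$ be the union of the closed discs of radius $\rho$ about the points $\lambda_k\in\sigma(T)$. The spectrum of the triangular element contains $\sigma(Y)$. By upper semicontinuity of the spectrum, $\Delta$ contains $\sigma(T)\cup\sigma(Y)$ when $\eta$ is small. In particular, $\Delta$ is connected and contains $0$.

By (A4), replace each scalar block of $N_1$ and $N_2$ by a normal element whose spectrum is the corresponding disc. This costs $\rho$. The last two diagonal blocks are now similar to normal elements with spectrum $\Delta$ and zero $K_1$-classes outside $\Delta$. They are therefore limits of nilpotents. A triangular element with nilpotent diagonal blocks is nilpotent, so the distance from $T$ to the nilpotents is at most $22\eta+\rho$. \qed

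\subsection*{Proof of Theorem~\ref{thm:modal}}

We work in the admissible algebra $\mathcal L(\mathcal W)$ and regard $p_1,\ldots,p_n$ as its diagonal projections. An operator has a modal basis exactly when it is similar to a normal element commuting with all $p_i$. The basis is scalar exactly when that element has finite spectrum. Theorem~\ref{thm:main} therefore gives both lower bounds.

For the upper bounds, use Theorem~\ref{thm:main} in the scalar case, and Propositions~\ref{prop:model} and~\ref{prop:any} with $p=p_1$ in the general case. The approximants are similar to $N_+\oplus\sum_j\mu_jP_j$, where the projections $P_j$ sum to $1-e_+$, and $e_+$ is equivalent to some $e_+'<p_1$. In the scalar case, $e_+=0$.

By (A3), $\sum_jP_j$ is equivalent to $(p_1-e_+')+p_2+\cdots+p_n$. By (A2), these two decompositions have a common refinement. Add the partial isometries of this refinement to one from $e_+$ to $e_+'$. The sum is a unitary that conjugates $N_+\oplus\sum_j\mu_jP_j$ to an element commuting with every $p_i$. \qed

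\end{document}
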